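# Gaussian random purification on arbitrary inputs, with applications to learning interacting fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fermionic random purification channel, followed by a covariant measurement, learns an $m$-mode Gaussian state from an optimal number of copies. We determine what this protocol does when its input is not Gaussian. For every input and every mode, the estimated occupation is distributed exactly as if one had measured that mode in all copies and then sampled from a Bayesian posterior. It follows that the protocol learns the Gaussian approximation of an arbitrary state to infidelity $\varepsilon$ from $O(m^2/\varepsilon)$ copies, and its covariance matrix to operator-norm error $\varepsilon$ from $O(m/\varepsilon^2)$ copies. We prove matching lower bounds in all parameters, including the confidence. We also obtain the optimal rate for agnostic learning of Gaussian states in relative entropy, and classical shadows for quadratic observables whose cost grows as $\sqrt m$.

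## 1 Introduction

Mean-field theory describes an interacting fermionic state by a free one. To a state $\rho$ of $m$ modes it assigns the Gaussian state $\sigma_\rho$ with the same covariance matrix $\Gamma$. This is the Gaussian state closest to $\rho$ in relative entropy. For parity-symmetric $\rho$, it is also the limit in the fermionic central limit theorem [LB24, CSG25].

How many copies of $\rho$ are needed to learn $\sigma_\rho$? If $\rho$ is promised to be Gaussian, Walter and Witteveen [WW25] showed that $O(m^2/\varepsilon)$ copies suffice for infidelity $\varepsilon$. Their procedure, which we call *the protocol*, has three steps:

1. Send the $n$ copies through the fermionic random purification channel $\mathcal P$.
2. Measure with the POVM whose elements are proportional to $\phi^{\otimes n}$, where $\phi$ ranges over the even pure Gaussian states of $2m$ modes.
3. Output $\hat\sigma$, the reduced state of the outcome on the first $m$ modes.

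Its analysis rests on the identity
$$\mathcal P[\sigma^{\otimes n}]=\mathbf E\,\psi_\sigma^{\otimes n},$$
where $\psi_\sigma$ is a random Gaussian purification of $\sigma$. A non-Gaussian state has no Gaussian purification, so this argument says nothing about it. Yet the channel is defined on every input. What does the protocol output when the promise fails?

Two properties of the channel turn out to answer this. It maps every input into the subspace on which the measurement is complete. It also preserves the statistics of every observable in the algebra generated by the Gaussian unitaries, including the total occupation of each mode. Together they give an exact law for the estimate, from which all our other results follow.

### 1.1 An exact law for arbitrary inputs

A *mode* is an operator $b=\frac12(c(x)+ic(y))$, where $c(x)=\sum_jx_jc_j$ is a combination of Majorana operators and $x,y\in\mathbb R^{2m}$ are orthonormal. This includes all modes obtained by Bogoliubov transformations. We write $N_b=b^\dagger b$ and $p_b(\rho)=\operatorname{tr}[\rho N_b]$.

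**Theorem 1.1 (Exact law).** *Run the protocol on any state $\tau$ of $n$ copies of the $m$-mode system, and fix a mode $b$. Let $K$ be the total number of particles that would be found by measuring $N_b$ in all copies of the system in the state $\tau$. Then $p_b(\hat\sigma)$ has the same distribution as a random variable $X$ with*
$$X\mid K\ \sim\ \operatorname{Beta}(K+2m-1,\ n-K+2m-1).$$

The state $\tau$ may be entangled across copies. The protocol does not know $b$, and the observables $N_b$ do not commute. Nevertheless, one measurement serves all of them, at the price of $2m-1$ pseudocounts on each side.

### 1.2 Application: Sample-optimal tomography without a promise

The exact law yields a guarantee for all modes at once. The error is smaller for modes that are nearly empty or nearly full.

**Theorem 1.2 (Uniform error bound).** *There is a universal constant $C$ such that, for every state $\rho$ and every $\delta\in(0,1)$, the protocol applied to $\rho^{\otimes n}$ satisfies*
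$$\sup_b\Big|\sqrt{p_b(\hat\sigma)}-\sqrt{p_b(\rho)}\Big|\le C\sqrt{\frac{m+\log(1/\delta)}{n}}$$
*with probability at least $1-\delta$.*

A *$k$-mode subsystem* is given by a $2k$-dimensional subspace $W\subseteq\mathbb R^{2m}$. We write $\sigma_W$ for the restriction of $\sigma$ to the algebra generated by the $c(x)$ with $x\in W$.

**Corollary 1.3 (Tomography, upper bound).** *For every state $\rho$, each of the following holds with probability at least $1-\delta$.*

*(a) Let $1\le k\le m$. With $n=O(k(m+\log(1/\delta))/\varepsilon)$ copies,*
$$F(\hat\sigma_W,(\sigma_\rho)_W)^2\ge1-\varepsilon$$
*simultaneously for all $k$-mode subsystems $W$.*

*(b) With $n=O((m+\log(1/\delta))/\varepsilon^2)$ copies, the covariance matrix $\hat\Gamma$ of $\hat\sigma$ satisfies $\|\hat\Gamma-\Gamma\|_\infty\le\varepsilon$.*

**Theorem 1.4 (Tomography, lower bound).** *There is a constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $\delta\le1/8$ and all $k\le m$, both bounds in Corollary 1.3 are optimal up to a universal constant among all procedures that output a Gaussian state.*

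Taking $k=m$, the sample complexity of learning $\sigma_\rho$ is
$$\Theta\!\left(\frac{m^2+m\log(1/\delta)}{\varepsilon}\right).$$
Under the Gaussian promise it is $\Theta((m^2+\log(1/\delta))/\varepsilon)$ [CFG+26]. So the promise saves at most a constant factor unless $\delta$ is exponentially small in $m$.

### 1.3 Application: Agnostic learning and classical shadows

We next compare the estimate with $\rho$ itself. Define the *excess risk* of a Gaussian estimate $\tilde\sigma$ by
$$R(\rho,\tilde\sigma)=D(\rho\|\tilde\sigma)-\min_{\sigma\text{ Gaussian}}D(\rho\|\sigma).$$

**Theorem 1.5 (Agnostic learning).** *For $m\ge2$ and $n\ge2m$,*
$$\frac{m^2}{4n}\log\frac{4n}{m}\ \le\ \inf\ \sup_\rho\ \mathbf E\,R(\rho,\tilde\sigma)\ \le\ C\,\frac{m^2}{n}\log\frac{4n}{m}.$$
*The infimum is over all procedures that use $n$ copies and output a Gaussian state. The upper bound is attained by running the protocol and multiplying $\hat\Gamma$ by $1-2m/n$.*

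Multiplying by a factor larger than one instead removes the bias.

**Corollary 1.6 (Classical shadows).** *Let $H_1,\dots,H_T$ be traceless quadratic Hamiltonians, which need not be revealed until after the measurement, and let $\ell=\log(2T/\delta)$. Suppose that*
$$n\ge\max\{8\ell/\varepsilon^2,\ 4\sqrt{m\ell}/\varepsilon\}.$$
*Then, for every $\rho$, with probability at least $1-\delta$,*
$$\Big|\tfrac{n+4m-2}{n}\operatorname{tr}[\hat\sigma H_j]-\operatorname{tr}[\rho H_j]\Big|\le\varepsilon\|H_j\|_\infty\qquad\text{for all }j.$$

We do not prove that the $\sqrt m$ term is necessary. We also do not address the circuit complexity of the protocol.

For bosons, no analogue of Corollary 1.3 holds without an assumption on higher moments. The one-mode state $(1-1/E)|0\rangle\langle0|+|E\rangle\langle E|/E$ has mean photon number one, but distinguishing it from the vacuum takes $\Omega(E)$ copies.

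**Related work.** Random purification and its use in tomography were developed in [TWZ25, PSTW25]. The protocol is from [WW25], and its analysis for Gaussian inputs was sharpened in [CFG+26]. Entangled measurements are needed to reach its rate even under the promise [Rub26].

Algorithms that estimate the covariance matrix need no promise. The one in [BMEL25] learns $\sigma_\rho$ to trace distance $\varepsilon$ from $\tilde O(m^4/\varepsilon^2)$ copies. Matchgate shadows estimate Majorana bilinears from $O(m\log T/\varepsilon^2)$ copies [WHLB23], and reach operator-norm error $\varepsilon$ from $\tilde O(m^2/\varepsilon^2)$ copies [CZ26].

One can also apply the isometry $(2m)^{-1/2}\sum_j|j\rangle\otimes c_j$ to each copy and run optimal qudit tomography on the first register. This learns $\sigma_\rho$ to infidelity $\varepsilon$ from $O(m^3/\varepsilon)$ copies, which is the best bound we can derive from earlier work. Corollary 1.3 improves the infidelity and operator-norm bounds by a factor of $m$.

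Several ingredients have precedents. Asymptotic large deviations for estimating Lie algebra expectation values of arbitrary states were obtained in [BCV21]. For qudits, a bound whose error scales with the weight of each direction appears in [PSTW26], and shadows with a square-root term appear in [GPS24, PSTW25]. The passage from Hellinger distance to relative entropy follows [FO24].

## 2 Preliminaries and Notation

Logarithms are natural, $h$ is the binary entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The purified distance $\sqrt{1-F^2}$ is a metric. For a pure state we write $\phi=|\phi\rangle\langle\phi|$.

### 2.1 Modes and Gaussian states

The Majorana operators on the Fock space $\mathcal H_m$ satisfy $\{c_j,c_k\}=2\delta_{jk}$. The covariance and correlation matrices of $\rho$ are
$$\Gamma_{jk}=\tfrac i2\operatorname{tr}\big[\rho[c_j,c_k]\big],\qquad G=\tfrac12(I-i\Gamma).$$
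Thus $\langle u,Gu\rangle=\frac12\operatorname{tr}[\rho\,c(u)^\dagger c(u)]$ for $u\in\mathbb C^{2m}$. We have $0\le G\le I$ and $\bar G=I-G$. Every matrix with these two properties belongs to exactly one Gaussian state, which is pure if and only if $G$ is a projection.

Up to a phase, a unit vector $u\in\mathbb C^{2m}$ can be written as $\alpha x+i\beta y$, with $x,y$ real orthonormal and $\alpha,\beta\ge0$. Let $b$ be the mode given by $x,y$, and put $\kappa=2\alpha\beta\in[0,1]$. Since $N_b=\frac12(I+ic(x)c(y))$,
$$\langle u,Gu\rangle=\tfrac{1-\kappa}2+\kappa\,p_b(\rho).\tag{2.1}$$
In particular, $u=(x+iy)/\sqrt2$ gives $p_b(\rho)$.

Every Gaussian state $\sigma'$ is a product over $m$ *normal modes* $b_j$, with occupations $q_j\le1/2$. The eigenvalues of its correlation matrix $G'$ are the numbers $q_j$ and $1-q_j$. For any $\rho$,
$$-\operatorname{tr}[\rho\log\sigma']=-\sum_j\Big(p_{b_j}(\rho)\log q_j+(1-p_{b_j}(\rho))\log(1-q_j)\Big)=-\operatorname{tr}[G\log G'].\tag{2.2}$$
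This depends on $\rho$ only through $G$, so $D(\rho\|\sigma')=D(\rho\|\sigma_\rho)+D(\sigma_\rho\|\sigma')$. Therefore
$$R(\rho,\sigma')=D(\sigma_\rho\|\sigma')=\operatorname{tr}[G\log G-G\log G'].\tag{2.3}$$

### 2.2 The protocol

We use two facts from [WW25].

First, let $d\phi$ be the invariant probability measure on the even pure Gaussian states of $M$ modes. Let $\Pi_{n,M}$ project onto the span of their $n$-th tensor powers, and let $d_{n,M}$ be its rank. Then [WW25, Section 4.3]
$$d_{n,M}\int\phi^{\otimes n}\,d\phi=\Pi_{n,M}.\tag{2.4}$$
Step 2 of the protocol is the POVM $d_{n,2m}\,\phi^{\otimes n}d\phi$.

Second, let $\mathcal B$ be the span of the operators $U^{\otimes n}$, where $U$ ranges over the Gaussian unitaries on $\mathcal H_m$. Decompose
$$\mathcal H_m^{\otimes n}=\bigoplus_\lambda\mathcal L_\lambda\otimes\mathcal R_\lambda,\qquad\mathcal B=\bigoplus_\lambda I\otimes\mathrm L(\mathcal R_\lambda),$$
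and let $P_\lambda$ project onto the summands. There is an unnormalized maximally entangled vector $|\Omega\rangle\in\mathcal H_m\otimes\mathcal H_m\cong\mathcal H_{2m}$ such that $(U\otimes I)|\Omega\rangle$ is even and Gaussian for every Gaussian unitary $U$ [WW25, Lemma 4.1]. Write $|\Omega\rangle^{\otimes n}=\bigoplus_\lambda|\Omega_{\mathcal L_\lambda}\rangle\otimes|\Omega_{\mathcal R_\lambda}\rangle$. The channel is [WW25, Eq. (3.6)]
$$\mathcal P[\tau]=\bigoplus_\lambda\frac{|\Omega_{\mathcal L_\lambda}\rangle\langle\Omega_{\mathcal L_\lambda}|}{\dim\mathcal L_\lambda}\otimes\operatorname{tr}_{\mathcal L_\lambda}[P_\lambda\tau P_\lambda]\otimes\frac{I_{\mathcal R'_\lambda}}{\dim\mathcal R_\lambda},\tag{2.5}$$
where the prime marks the purifying system.

**Lemma 2.1.** *For every state $\tau$, the output $\mathcal P[\tau]$ is supported on the range of $\Pi_{n,2m}$. Moreover, $\operatorname{tr}[(B\otimes I)\mathcal P[\tau]]=\operatorname{tr}[B\tau]$ for all $B\in\mathcal B$.*

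*Proof.* By (2.5), the output is supported on
$$\bigoplus_\lambda|\Omega_{\mathcal L_\lambda}\rangle\otimes\mathcal R_\lambda\otimes\mathcal R'_\lambda=(\mathcal B\otimes I)|\Omega\rangle^{\otimes n}.$$
This space is spanned by the vectors $((U\otimes I)|\Omega\rangle)^{\otimes n}$, which are tensor powers of even Gaussian vectors. For $B=\bigoplus_\lambda I\otimes B_\lambda$, both sides of the claimed identity equal $\sum_\lambda\operatorname{tr}[B_\lambda\operatorname{tr}_{\mathcal L_\lambda}[P_\lambda\tau P_\lambda]]$. ∎

## 3 An exact law for arbitrary inputs

The following lemma refines (2.4). It drives both our upper and our lower bounds.

**Lemma 3.1.** *Let $M\ge2$ and let $b$ be a mode of an $M$-mode system. Let $Q_\ell$ be the projection onto total occupation $\ell$ of this mode in $n$ copies. Then $Q_\ell$ commutes with $\Pi_{n,M}$, and for every bounded measurable $f$,*
$$d_{n,M}\int f(p_b(\phi))\,\phi^{\otimes n}\,d\phi=\sum_{\ell=0}^n\mathbf E[f(X_\ell)]\ \Pi_{n,M}Q_\ell,$$
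*where $X_\ell\sim\operatorname{Beta}(\ell+M-1,\ n-\ell+M-1)$.*

*Proof.* After applying a Gaussian unitary, we may assume that $b$ is the first mode. The covariance matrices $J$ of the even pure Gaussian states form a single $\mathrm{SO}(2M)$-orbit of orthogonal complex structures on $\mathbb R^{2M}$. We have $p_b=(1+J_{12})/2$.

*The law of $p_b$.* The vector $Je_2$ is a unit vector orthogonal to $e_2$. Its distribution is invariant under the stabilizer of $e_2$, so it is uniform on a sphere in $\mathbb R^{2M-1}$. Its first coordinate $J_{12}$ has density proportional to $(1-z^2)^{M-2}$. Hence $p_b\sim\operatorname{Beta}(M-1,M-1)$.

*The level sets of $p_b$.* Let $S=\mathrm{SO}(2)\times\mathrm{SO}(2M-2)$. Its Gaussian unitaries $U_s$ commute with $N_b$. We claim that $S$ is transitive on each level set of $p_b$.

Suppose that $J$ and $J'$ lie in the orbit and $J_{12}=J'_{12}$. Each makes $\mathbb R^{2M}$ a complex Hilbert space, and the pair $e_1,e_2$ has the same Hermitian Gram matrix in both. So there is a unitary map $O$ from the first space to the second that fixes $e_1$ and $e_2$. As a real matrix, $O$ is orthogonal and $OJO^{\mathsf T}=J'$. The Pfaffians of $J$ and $J'$ agree, so $\det O=1$. Thus $O\in S$.

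*Factorization.* For $p\in[0,1]$, the state
$$|\phi_p\rangle=\sqrt{1-p}\,|000\cdots0\rangle+\sqrt p\,|110\cdots0\rangle$$
is even and Gaussian, with $p_b(\phi_p)=p$. By transitivity and invariance, a random $\phi$ has the same law as $U_s\phi_pU_s^\dagger$, where $s$ is Haar distributed in $S$ and $p\sim\operatorname{Beta}(M-1,M-1)$ is independent of $s$. Expand
$$|\phi_p\rangle^{\otimes n}=\sum_{\ell=0}^n\sqrt{w_\ell(p)}\,|\xi_\ell\rangle,\qquad w_\ell(p)=\binom n\ell p^\ell(1-p)^{n-\ell}.$$
Here $|\xi_\ell\rangle$ is a unit vector in the range of $Q_\ell$ that does not depend on $p$.

The $\mathrm{SO}(2)$ factor acts by $e^{i\vartheta N_b}$ on each copy, so averaging over it removes the cross terms between different $\ell$. Therefore
$$\int f(p_b(\phi))\,\phi^{\otimes n}d\phi=\sum_\ell\mathbf E[f(p)w_\ell(p)]\,T_\ell,\qquad T_\ell=\int_SU_s^{\otimes n}\,\xi_\ell\,U_s^{\dagger\otimes n}\,ds.\tag{3.1}$$
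Each $T_\ell$ is supported on the range of $Q_\ell$. Taking $f=1$ and using (2.4) gives
$$\Pi_{n,M}Q_\ell=Q_\ell\Pi_{n,M}=d_{n,M}\,\mathbf E[w_\ell(p)]\,T_\ell.$$
Substitute this into (3.1). The lemma follows because $\mathbf E[f(p)w_\ell(p)]/\mathbf E[w_\ell(p)]=\mathbf E[f(X_\ell)]$. ∎

*Proof of Theorem 1.1.* Regard $b$ as a mode of the $2m$-mode system, so that $p_b(\hat\sigma)=p_b(\phi)$ for the outcome $\phi$. Let $Q_\ell$ denote the occupation projections on $\mathcal H_m^{\otimes n}$. They are Fourier coefficients of $\vartheta\mapsto(e^{i\vartheta N_b})^{\otimes n}$, so they lie in $\mathcal B$. Lemma 3.1 with $M=2m$, followed by both parts of Lemma 2.1, gives
$$\mathbf E f(p_b(\hat\sigma))=\sum_\ell\mathbf E[f(X_\ell)]\operatorname{tr}\big[\Pi_{n,2m}(Q_\ell\otimes I)\mathcal P[\tau]\big]=\sum_\ell\mathbf E[f(X_\ell)]\operatorname{tr}[Q_\ell\tau].$$
Since $\operatorname{tr}[Q_\ell\tau]=\Pr[K=\ell]$, this is the claim. ∎

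### 3.1 Examples

**Identical copies.** For $\tau=\rho^{\otimes n}$, the count $K$ is binomial. The law of an off-diagonal entry $\hat\Gamma_{jk}$ then depends only on $\Gamma_{jk}$. In particular, $\mathbf E\|\hat\Gamma-\Gamma\|_2^2$ is exactly the same for the inputs $\rho^{\otimes n}$ and $\sigma_\rho^{\otimes n}$. The joint law of the entries can differ, as the confidence term in Theorem 1.4 shows.

**Drifting sources.** For $\tau=\rho_1\otimes\cdots\otimes\rho_n$, the count $K$ is a sum of independent bits. The upper bounds below use nothing more. They therefore hold for such inputs too, with $\rho$ the average of the $\rho_i$.

## 4 Tomography of arbitrary fermionic states

In the upper bounds, $G$ and $\hat G$ denote the correlation matrices of $\rho$ and $\hat\sigma$. For positive semidefinite matrices, define
$$\theta(G,G')=\sup_{|u|=1}\Big|\sqrt{\langle u,Gu\rangle}-\sqrt{\langle u,G'u\rangle}\Big|.$$
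We also use the function $\Lambda(x,y)=x\log(x/y)-x+y$. Applying $\log z\le z-1$ at $z=\sqrt{y/x}$ shows that $\Lambda(x,y)\ge(\sqrt x-\sqrt y)^2$.

### 4.1 Concentration for all modes

**Lemma 4.1.** *Let $L\ge2m$ and $\eta=9\sqrt{L/n}$. For each fixed mode $b$,*
$$\Pr\Big[\big|\sqrt{p_b(\hat\sigma)}-\sqrt{p_b(\rho)}\big|>\eta\Big]\le8e^{-L}.$$

*Proof.* Write $p=p_b(\rho)$. By Theorem 1.1, we may replace $p_b(\hat\sigma)$ by $Y/(Y+Y')$. Given $K$, the variables $Y$ and $Y'$ are independent Gamma variables with shapes $K+2m-1$ and $n-K+2m-1$.

The Chernoff exponent at the point $z$ is at least $\Lambda(z,\mu)$ for a sum of independent bits with mean $\mu$. For a Gamma variable with mean $\mu$ it is $\Lambda(\mu,z)$. In either case, the square root of the variable lies within $\sqrt L$ of $\sqrt\mu$, except with probability $2e^{-L}$.

Apply this to $K$ and $n-K$, and conditionally to $Y$ and $Y'$. Since $\sqrt{2m-1}\le\sqrt L$, we get
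$$|\sqrt Y-\sqrt{np}|\le3\sqrt L,\qquad|\sqrt{Y'}-\sqrt{n(1-p)}|\le3\sqrt L,$$
except with probability $8e^{-L}$. Now use $\big|v/|v|-w/|w|\big|\le2|v-w|/|w|$ with $v=(\sqrt Y,\sqrt{Y'})$ and $w=\sqrt n(\sqrt p,\sqrt{1-p})$. The resulting error is at most $6\sqrt{2L/n}\le\eta$. ∎

The next statement contains Theorem 1.2, by (2.1).

**Proposition 4.2.** *Let $L=12m+\log(1/\delta)$ and $\eta=9\sqrt{L/n}$. Then $\theta(\hat G,G)\le34\eta$ with probability at least $1-\delta$.*

*Proof.* Put $\Delta=\hat G-G$ and $A=G+\eta^2I$. Let $a_1\le\dots\le a_{2m}$ be the eigenvalues of $A$. For $t>0$, define $\|u\|_t^2=\langle u,(A+t)u\rangle$.

*One direction.* Fix a unit vector $u$, with $b$ and $\kappa$ as in (2.1). Then $\langle u,\Delta u\rangle=\kappa(p_b(\hat\sigma)-p_b(\rho))$ and $\kappa^2p_b(\rho)\le\langle u,Gu\rangle$. By Lemma 4.1, except with probability $8e^{-L}$,
$$|\langle u,\Delta u\rangle|\le\eta\Big(2\sqrt{\langle u,Gu\rangle}+\eta\Big)\le3\eta\sqrt{\langle u,Au\rangle}\le\frac{3\eta}{2\sqrt t}\|u\|_t^2.\tag{4.1}$$
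The inequality between the outer terms is homogeneous in $u$.

*One scale.* Fix $t$. The unit sphere of $\|\cdot\|_t$ has a $1/4$-net with at most $9^{4m}$ points. The norm of a Hermitian form is at most twice its largest absolute value on such a net. So if (4.1) holds on the net, then
$$|\langle v,\Delta w\rangle|\le\frac{3\eta}{\sqrt t}\|v\|_t\|w\|_t\qquad\text{for all }v,w.\tag{4.2}$$
By a union bound, (4.2) holds for all $t\in\{a_1,\dots,a_{2m}\}$, except with probability $16m\,9^{4m}e^{-L}\le\delta$. We work on this event.

*All directions.* Let $u$ be any unit vector and put $s=\langle u,Au\rangle$. Choose $i$ with $a_i\le s\le a_{i+1}$. Write $u=v+w$, where $v$ lies in the span of the first $i$ eigenvectors of $A$ and $w$ in the span of the others. Then
$$\|v\|_{a_i}^2\le2a_i,\qquad\|w\|_{a_i}^2\le\|w\|_{a_{i+1}}^2\le2s.$$
Use (4.2) with $t=a_i$ for $\langle v,\Delta v\rangle$ and $\langle v,\Delta w\rangle$, and with $t=a_{i+1}$ for $\langle w,\Delta w\rangle$. Each of these is at most $6\eta\sqrt s$ in absolute value. With $g=\langle u,Gu\rangle$ and $\hat g=\langle u,\hat Gu\rangle$, we conclude that
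$$|\hat g-g|\le24\eta\sqrt{g+\eta^2}.$$
If $g\ge\eta^2$, then $|\sqrt{\hat g}-\sqrt g|\le|\hat g-g|/\sqrt g\le34\eta$. Otherwise, $|\sqrt{\hat g}-\sqrt g|\le\sqrt{|\hat g-g|}\le6\eta$. ∎

### 4.2 From modes to fidelity

The first inequality below uses the purification of Powers and Størmer [PS70].

**Lemma 4.3.** *Let $\sigma,\sigma'$ be Gaussian states of $k$ modes, with correlation matrices $G,G'$. Then*
$$\tfrac12\big(1-F(\sigma,\sigma')^2\big)\le\|\sqrt G-\sqrt{G'}\|_2^2\le4k\,\theta(G,G')^2.$$

*Proof.* Consider the isometry
$$V=\begin{pmatrix}\sqrt G\\ i\sqrt{I-G}\end{pmatrix}$$
and the projection $P=VV^\dagger$. The matrix $\sqrt{G(I-G)}$ is real, so $\bar P=I-P$. Thus $P$ is the correlation matrix of a Gaussian purification $\psi$ of $\sigma$. Define $V'$, $P'$ and $\psi'$ in the same way.

Let $N$ be the total number operator of the normal modes of $\psi$. Then $I-\psi\le N$, so
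$$1-|\langle\psi|\psi'\rangle|^2\le\operatorname{tr}[\psi'N]=\operatorname{tr}[(I-P)P']=\|(I-P)(V'-V)\|_2^2\le\|V'-V\|_2^2.$$
Since $I-G=\bar G$ and $I-G'=\bar G'$, the last expression equals $2\|\sqrt G-\sqrt{G'}\|_2^2$. Monotonicity of the fidelity gives the first inequality.

For the second, the Fuchs–Caves theorem [FC95] provides an orthonormal basis $(u_i)$ of $\mathbb C^{2k}$ with
$$\|\sqrt G\sqrt{G'}\|_1=\sum_i\sqrt{\langle u_i,Gu_i\rangle\langle u_i,G'u_i\rangle}.$$
For a suitable unitary $U$, it follows that
$$\|\sqrt G-U\sqrt{G'}\|_2^2=\operatorname{tr}G+\operatorname{tr}G'-2\|\sqrt G\sqrt{G'}\|_1\le2k\,\theta(G,G')^2.$$
The Araki–Yamagami inequality $\big\||X|-|Y|\big\|_2\le\sqrt2\,\|X-Y\|_2$ [AY81] finishes the proof. ∎

*Proof of Corollary 1.3.* Restricting a Gaussian state to $W$ gives a Gaussian state. Its correlation matrix is the compression of the original one to the complex span of $W$, and compression does not increase $\theta$. By Lemma 4.3, every $k$-mode subsystem has infidelity at most $8k\,\theta(\hat G,G)^2$. Also,
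$$\|\hat\Gamma-\Gamma\|_\infty=2\|\hat G-G\|_\infty\le4\,\theta(\hat G,G).$$
Both claims now follow from Proposition 4.2. ∎

### 4.3 Sample complexity lower bound

Lemma 3.1 also constrains every competing measurement.

**Lemma 4.4.** *Let $m\ge2$ and $t_0=(m-1)/(n+2m-2)$. Draw an even pure Gaussian state $\psi$ of $m$ modes from the invariant measure, and apply any measurement to $\psi^{\otimes n}$. For almost every outcome $y$, every mode $b$ (which may depend on $y$) and every $z\ge0$,*
$$t_0\le\mathbf E[p_b(\psi)\mid y]\le1-t_0,\qquad\Pr[p_b(\psi)\le z\mid y]\le z/t_0.$$

*Proof.* Let $E_y\ge0$ be the density of the POVM with respect to its trace measure. The posterior density of $\psi$ is proportional to $\operatorname{tr}[E_y\psi^{\otimes n}]$. By Lemma 3.1 with $M=m$, the posterior law of $p_b(\psi)$ is a mixture of the laws of the $X_\ell$. The weights are proportional to $\operatorname{tr}[E_y\Pi_{n,m}Q_\ell]\ge0$.

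The mean of $X_\ell$ is $(\ell+m-1)/(n+2m-2)\in[t_0,1-t_0]$. Moreover, $X_\ell$ is distributed as the $(\ell+m-1)$-th smallest of $n+2m-3$ independent uniform variables. So $X_\ell\le z$ requires at least $m-1$ of them to be at most $z$. By Markov's inequality, this has probability at most $z/t_0$. ∎

**Lemma 4.5.** *Let $N$ be the total number operator of a Gaussian state with respect to modes $b_1,\dots,b_k$. If $\Pr[N>0]\le\alpha\le1/2$, then $\langle N\rangle\le4\alpha$.*

*Proof.* For $i\ne j$, Wick's theorem gives
$$\langle N_{b_i}N_{b_j}\rangle\le p_{b_i}p_{b_j}+|\langle b_jb_i\rangle|^2.$$
Since $\|\sum_jw_jb_j\|_\infty=|w|$, Cauchy–Schwarz gives $\sum_j|\langle b_jb_i\rangle|^2\le p_{b_i}$. Hence $\langle N^2\rangle\le\langle N\rangle^2+2\langle N\rangle$. By the second-moment inequality, $\alpha\ge\langle N\rangle/(\langle N\rangle+2)$, which implies the claim. ∎

*Proof of Theorem 1.4.* Take $\varepsilon_0=1/1152$. We prove the two terms of each bound separately.

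*The confidence term.* Consider the states
$$\rho_\pm=\tfrac{1\mp\lambda}2\,|0\cdots0\rangle\langle0\cdots0|+\tfrac{1\pm\lambda}2\,|1\cdots1\rangle\langle1\cdots1|,\qquad\lambda^2\le\tfrac12.$$
Suppose that a test distinguishes $\rho_+^{\otimes n}$ from $\rho_-^{\otimes n}$ with both error probabilities at most $\delta$. Monotonicity of the fidelity gives $(1-\lambda^2)^n\le4\delta$. Hence
$$n\ge\frac{\log(1/(4\delta))}{2\lambda^2}\ge\frac{\log(1/\delta)}{6\lambda^2}.$$

In $\sigma_{\rho_\pm}$ the modes are independent, with occupations $(1\pm\lambda)/2$. For task (a), take $\lambda^2=8\varepsilon/k$. The marginals on the first $k$ modes have infidelity $1-(1-\lambda^2)^k>4\varepsilon$. No estimate is within purified distance $\sqrt\varepsilon$ of both, so a successful procedure yields such a test. For task (b), take $\lambda=2\varepsilon$, so that the two covariance matrices are at distance $4\varepsilon$.

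This gives the lower bounds $\Omega(k\log(1/\delta)/\varepsilon)$ and $\Omega(\log(1/\delta)/\varepsilon^2)$. It also settles the case $m=1$.

*The dimension term for (a).* Let $m\ge2$ and draw $\psi$ as in Lemma 4.4. Let $b_1,\dots,b_k$ be the $k$ least occupied normal modes of the estimate $\hat\sigma$, and let $W$ be the subsystem they form. Suppose that the estimate is successful.

On any $k$ normal modes of $\psi$, the state $\psi$ is the vacuum. So $\hat\sigma$ has vacuum probability at least $1-\varepsilon$ there, and total occupation at most $4\varepsilon$ by Lemma 4.5. By Ky Fan's principle, the $k$ smallest eigenvalues of $\hat G$ sum to at most $4\varepsilon$. These eigenvalues are the occupations $p_{b_j}(\hat\sigma)$.

Thus $\hat\sigma_W$ is within purified distance $2\sqrt\varepsilon$ of the vacuum, and $\psi_W$ is within $3\sqrt\varepsilon$. Lemma 4.5 now gives $\sum_jp_{b_j}(\psi)\le36\varepsilon$. So at least $k/2$ of these occupations are at most $72\varepsilon/k$.

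By Lemma 4.4, the expected number of such indices is at most $72\varepsilon/t_0$. Therefore $(1-\delta)k/2\le72\varepsilon/t_0$, which gives
$$n+2m-2\ge\frac{k(m-1)}{288\,\varepsilon},\qquad\text{and hence}\qquad n\ge\frac{k(m-1)}{576\,\varepsilon}.$$

*The dimension term for (b).* Replace $\hat\Gamma$ by a nearest covariance matrix of a pure Gaussian state. On success, its correlation projection $\hat P$ and the correlation projection $P$ of $\psi$ satisfy $\|\hat P-P\|_\infty\le\varepsilon$. Choose an empty mode $b$ of this pure estimate, with unit vector $u\in\ker\hat P$. Then
$$p_b(\psi)=|Pu|^2=|(P-\hat P)u|^2\le\varepsilon^2.$$
Lemma 4.4 gives $1-\delta\le\varepsilon^2/t_0$, so $n=\Omega(m/\varepsilon^2)$. ∎

## 5 Agnostic learning and classical shadows

### 5.1 Learning in relative entropy

We need the standard inequality
$$\Lambda(x,y)\le\big(2+\max\{0,\log(x/y)\}\big)(\sqrt x-\sqrt y)^2.\tag{5.1}$$
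To check it, put $z=\sqrt{x/y}$. For $z\le1$, use $\log z\le2(z-1)/(z+1)$. For $z\ge1$, use $\log z\le(z^2-1)/(2z)$. In both cases the claim reduces to $(z-1)^2\ge0$.

*Proof of Theorem 1.5.* For the upper bound, let $t=m/n$. The rescaled estimate $\tilde\sigma$ has correlation matrix
$$\tilde G=(1-2t)\hat G+tI\ge tI.$$
Let $(g_i,u_i)$ and $(\tilde g_j,v_j)$ be the eigenpairs of $G$ and $\tilde G$. Both matrices have trace $m$, so (2.3) and (5.1) give
$$R(\rho,\tilde\sigma)=\sum_{i,j}|\langle u_i,v_j\rangle|^2\Lambda(g_i,\tilde g_j)\le\Big(2+\log\frac nm\Big)\|\sqrt G-\sqrt{\tilde G}\|_2^2.$$
The matrices $\hat G$ and $\tilde G$ commute, and their corresponding eigenvalues differ by at most $t$. Hence $\|\sqrt{\hat G}-\sqrt{\tilde G}\|_2^2\le2mt$. Together with Lemma 4.3, this yields
$$\|\sqrt G-\sqrt{\tilde G}\|_2^2\le8m\,\theta(\hat G,G)^2+4mt.$$
Integrating the tail bound of Proposition 4.2 gives $\mathbf E\,\theta(\hat G,G)^2=O(m/n)$. The upper bound follows.

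For the lower bound, draw $\psi$ as in Lemma 4.4, so that $R(\psi,\tilde\sigma)=-\operatorname{tr}[\psi\log\tilde\sigma]$. Condition on the outcome, absorbing any randomness of the procedure into it. Let $b_j$ and $q_j$ be the normal modes and occupations of $\tilde\sigma$, and let $z_j$ be the posterior mean of $p_{b_j}(\psi)$. By (2.2) and Lemma 4.4, the conditional risk is
$$-\sum_{j=1}^m\big(z_j\log q_j+(1-z_j)\log(1-q_j)\big)\ \ge\ \sum_{j=1}^mh(z_j)\ \ge\ m\,h(t_0).$$
For $m\ge2$ and $n\ge2m$, we have $m/(4n)\le t_0\le1/2$. So
$$m\,h(t_0)\ge m\,h\Big(\frac m{4n}\Big)\ge\frac{m^2}{4n}\log\frac{4n}m.\qquad∎$$

### 5.2 Predicting quadratic observables

*Proof of Corollary 1.6.* For a mode $b$, let
$$Z_b=\tfrac{n+4m-2}{n}\big(2p_b(\hat\sigma)-1\big).$$
In the representation of Theorem 1.1, its conditional mean given $K$ is $2K/n-1$.

A $\operatorname{Beta}(\alpha,\beta)$ variable is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ [MA17]. So, given $K$, the variable $Z_b$ has variance proxy at most $(n+4m)/n^2$. By Hoeffding's lemma, $2K/n-1$ has variance proxy $1/n$. Therefore, for all real $s$,
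$$\mathbf E\,e^{s(Z_b-(2p_b(\rho)-1))}\le e^{s^2v/2},\qquad v=\frac2n+\frac{4m}{n^2}.$$

A traceless quadratic Hamiltonian has a normal form $H=\sum_j\lambda_j(2N_{b_j}-I)$, with $\sum_j|\lambda_j|=\|H\|_\infty$. Our estimate of $\operatorname{tr}[\rho H]$ is $\sum_j\lambda_jZ_{b_j}$. By convexity of the exponential, its error has variance proxy $v\|H\|_\infty^2$, whatever the correlations among the $Z_{b_j}$. The error thus exceeds $\varepsilon\|H\|_\infty$ with probability at most $2e^{-\varepsilon^2/(2v)}$.

The assumption on $n$ gives $v\le\varepsilon^2/(2\ell)$. A union bound over the $T$ observables completes the proof. ∎
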